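# Regularizing the Work Function: An $O(\log^2 n)$-Competitive $k$-Taxi Algorithm for $n$-Point Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm for the hard $k$-taxi problem that is $O(\log^2 n)$-competitive against an oblivious adversary on every $n$-point metric given in advance. The bound has no additive term, depends neither on $k$ nor on the aspect ratio $\Delta$, and is best possible as a function of $n$. The previous polylogarithmic bound was $O(\log^3\Delta\,\log^2(nk\Delta))$. The algorithm is work-based: it draws a random Lipschitz price function once, and then always occupies the configuration that minimizes work function plus price. The same prices and the same short proof apply to the $k$-server problem and to metrical task systems. In place of tree embeddings we use a strengthening of Bourgain's theorem. For arbitrary metrics revealed along with the requests, a variant of the algorithm is $O(\log^3(k+T))$-competitive on $T$ taxi requests.

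## 1 Introduction

Suppose you dispatch a fleet of $k$ cabs. Each caller names a pickup point and a destination, and you must send a cab at once. The ride is paid for, but the empty trip to the pickup is at your expense. The nearest cab is cheapest now, yet sending it may leave a busy district uncovered. Which cab should go?

This is the *hard $k$-taxi* problem [4, 5]. When every destination equals its pickup, it is the $k$-server problem [3]. Both are relatives of the *metrical task system* (MTS) problem [2], in which a single unit moves through a metric and pays a cost that depends on its position. In all three we compare the expected cost of an online algorithm with the offline optimum, on an input fixed in advance.

Abernethy, Bartlett, Buchbinder and Stanton [1] proposed designing MTS algorithms that are *work-based*. Such an algorithm looks only at the current table of offline costs, the work function, and minimizes a regularized version of it. They carried this out for the uniform metric and asked which regularizer suits the Earth Mover Distance of a general metric. They also noted that treating $k$-server as an MTS with $\binom nk$ states gives weak bounds.

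We show that their approach reaches $k$-server and $k$-taxi without paying for the number of configurations. The reason is a property that they call *conservativeness*: a cost at one point causes movement only into or only out of that point. However large $k$ is, there are then just $n$ directions in which the algorithm needs to be stable.

### Prior Work

The $k$-taxi problem goes back to Fiat, Rabani and Ravid [4]. On $n$-point metrics, Coester and Koutsoupias [5] obtained the ratio $O(2^k\log n)$. Later bounds were $O((n\log k)^2\log n)$ [6] and $2^{O(\sqrt{\log k\log\Delta})}\log n$ [7], where $\Delta$ is the ratio of the largest to the smallest distance. Gupta, Kumar and Panigrahi [8] gave the first bound polylogarithmic in all parameters, $O(\log^3\Delta\,\log^2(nk\Delta))$. On arbitrary metrics, Coester, Huang and Poon [9] achieve $9^{k-1}$, and Coester and Huang [10] achieve $O(2^k\log^2 N)$ for $N$ requested locations. To our knowledge, no bound polylogarithmic in $n$ alone was available.

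Bubeck, Coester and Rabani [11] constructed $n$-point metrics on which every randomized algorithm for MTS, or for $(n-1)$-server, has ratio $\Omega(\log^2 n)$. This rules out the $O(\log n)$ bound conjectured in [1], and it applies to $k$-taxi as well. For MTS, matching upper bounds are known [12, 13, 14]. For $k$-server, polylogarithmic bounds in $k$ and $n$ were proved in [15, 16] and made efficient in [17]. A recent preprint [18] gives $O(\log^2 k)$. We do not improve the worst-case ratio for these two problems. For them we offer a simple work-based algorithm with a short analysis.

Several of our tools are borrowed. Following a perturbed leader is a standard method in online learning [19] and is a form of regularization [20]. The closest ancestor of our analysis is Sellke's functional Steiner point for convex body chasing [21], which builds on [22]. It averages the minimizers of a work function under random linear perturbations and integrates by parts, obtaining a ratio linear in the dimension. For paging, a randomized algorithm based on the work function appears in [23]. The exchange property that we use is the quasiconvexity of Koutsoupias and Papadimitriou [24], known in general as M-convexity [25].

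**Our Contributions.** In Section 2 we add a price for each point to the work function. We show that the minimizer's movement is a directional derivative of a nonnegative *gap*, and that the gaps sum to $O(\mathrm{OPT})$.

In Section 3 we draw Gaussian prices from a Euclidean embedding in which every point is a sharp vertex of the convex hull, and we construct such an embedding for every metric. This gives the main result, Theorem 3: a strict $O(\log^2 n)$ ratio on any known $n$-point metric, for every $k$. Together with [11], it determines the worst-case randomized ratio of $k$-taxi in terms of $n$. Theorem 4 gives the ratio $O(\log^3(k+T))$ for $T$ taxi requests when the metric is not known in advance.

### 1.1 Preliminaries

Let $\delta$ be a metric on $[n]$, where $n\ge2$. For $\mathbf g\in\mathbb R^n$, put $\|\mathbf g\|_{\rm Lip}=\max_{i\ne j}|g_i-g_j|/\delta(i,j)$. A *configuration* is a vector $\mathbf x\in\mathbb Z_+^n$ with sum $k$. The Earth Mover Distance $\mathrm{dist}(\mathbf x,\mathbf y)$ is the least total distance that units must travel to turn $\mathbf x$ into $\mathbf y$. By linear programming duality,

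$$\mathrm{dist}(\mathbf x,\mathbf y)=\max\{\mathbf f\cdot(\mathbf x-\mathbf y):\|\mathbf f\|_{\rm Lip}\le1\}.\tag{1}$$

We call $h:\{0,\dots,k\}\to[0,\infty]$ *convex* if $h(p+1)+h(q-1)\le h(p)+h(q)$ whenever $p<q$. We write $z_+=\max\{z,0\}$.

**Fleet Task Systems.** We treat all three problems in one model. The algorithm starts at $\mathbf x^0$. In round $t$ it receives a cost function $c^t(\mathbf y)=\sum_i c_i^t(y_i)$, with each $c^t_i$ convex, and a *shift* $\mathbf u^t\in\mathbb Z^n$ with sum zero. It chooses a configuration $\mathbf y^t$ and pays the movement cost $\mathrm{dist}(\mathbf x^{t-1},\mathbf y^t)$ and the service cost $c^t(\mathbf y^t)$. It is then carried for free to $\mathbf x^t=\mathbf y^t+\mathbf u^t$. We require that some configuration has finite service cost, and that $\mathbf y+\mathbf u^t\ge0$ for every such $\mathbf y$.

- A taxi request from $r$ to $s$ has $c^t_r(0)=\infty$, all other costs zero, and $\mathbf u^t=\mathbf e_s-\mathbf e_r$.
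- A $k$-server request is the case $s=r$.
- MTS is the case $k=1$, with linear costs and no shifts.

Allowing idle taxis to move does not change the taxi problem, since such moves can be postponed. Without shifts, the model is an integral version of metric allocation [26].

Let $\mathrm{OPT}_t$ be the optimal cost of the first $t$ rounds, and let $\mathrm{OPT}=\mathrm{OPT}_T$. An algorithm is *strictly $C$-competitive* if its expected cost is at most $C\cdot\mathrm{OPT}$ on every input.

**The Work Function.** Define

$$W^0(\mathbf x)=\mathrm{dist}(\mathbf x^0,\mathbf x),\qquad W^t(\mathbf x)=\min_{\mathbf y:\,c^t(\mathbf y)<\infty}\big\{W^{t-1}(\mathbf y)+c^t(\mathbf y)+\mathrm{dist}(\mathbf y+\mathbf u^t,\mathbf x)\big\}.$$

This is the least cost of serving $t$ rounds and then moving to $\mathbf x$, so $\mathrm{OPT}_t=\min W^t$. For a function $V$ on configurations, $V+\mathbf g$ denotes the function $\mathbf x\mapsto V(\mathbf x)+\mathbf g\cdot\mathbf x$.

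## 2 The Priced Work Function Framework

Fix a *price vector* $\mathbf g$ with $\|\mathbf g\|_{\rm Lip}\le1/2$. The algorithm ends round $t$ at a *leader*,

$$\mathbf x^t\in\operatorname{argmin}\,(W^t+\mathbf g).\tag{2}$$

The framework of [1] asks an algorithm to be reasonable and conservative. For rule (2), the analogues of both properties hold automatically. The first says that the leader can be reached by serving the current task.

**Lemma 1.** *Let $\|\mathbf g\|_{\rm Lip}\le1/2$. The leader at time $0$ is $\mathbf x^0$. For $t\ge1$, a configuration $\mathbf x$ minimizes $W^t+\mathbf g$ if and only if $\mathbf x-\mathbf u^t$ minimizes $W^{t-1}+c^t+\mathbf g$. Moreover,*

$$\min(W^t+\mathbf g)=\min(W^{t-1}+c^t+\mathbf g)+\mathbf g\cdot\mathbf u^t.$$

*Proof.* By (1), $\mathrm{dist}(\mathbf z,\mathbf x)+\mathbf g\cdot\mathbf x\ge\mathbf g\cdot\mathbf z$, with equality only if $\mathbf x=\mathbf z$. Apply this in the definition of the work function, with $\mathbf z=\mathbf x^0$ or $\mathbf z=\mathbf y+\mathbf u^t$. ∎

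Conservativeness comes from a standard exchange property of network flows [25], whose proof we include.

**Lemma 2.** *Let $V(\mathbf x)=W^t(\mathbf x)+\sum_l h_l(x_l)$ with each $h_l$ convex. If $y_i>x_i$, then there is a $j$ with $y_j<x_j$ such that*

$$V(\mathbf x+\mathbf e_i-\mathbf e_j)+V(\mathbf y-\mathbf e_i+\mathbf e_j)\le V(\mathbf x)+V(\mathbf y).\tag{3}$$

*Proof.* The terms $h_l$ satisfy (3) for every $j$ with $y_j<x_j$, so it suffices to treat $W^t$.

Form a network with nodes $(\tau,l)$ for $0\le\tau\le t$ and $(\tau,l)'$ for $1\le\tau\le t+1$, where $l\in[n]$. The arc $(\tau-1,l)\to(\tau,m)'$ costs $\delta(l,m)$ per unit. The arc $(\tau,l)'\to(\tau,l)$ has cost function $c^\tau_l$. Place supply $x^0_l$ at $(0,l)$, and supply $u^\tau_l$ at $(\tau,l)$ for $\tau\ge1$. Then $W^t(\mathbf x)$ is the least cost of a nonnegative integral flow that delivers $x_l$ units to each terminal $(t+1,l)'$.

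Let $\varphi$ and $\varphi'$ be optimal flows for $\mathbf x$ and $\mathbf y$. Their difference is conserved away from the terminals. Its decomposition into paths and cycles therefore contains a simple path from some terminal $j$ with $y_j<x_j$ to terminal $i$. This path uses arcs with $\varphi'>\varphi$ forward and arcs with $\varphi'<\varphi$ backward.

Add one unit along the path to $\varphi$, and subtract it from $\varphi'$. We obtain flows for the two configurations on the left of (3). By convexity, their combined cost has not increased on any arc. ∎

**Elementary Steps.** For the analysis, we split each $c^t_r$ at a minimizer $p_0$ into the two functions $c^t_r(\min\{p,p_0\})$ and $c^t_r(\max\{p,p_0\})-c^t_r(p_0)$. Both are nonnegative, convex and monotone. We add the nonzero pieces one at a time to pass from $W^{t-1}$ to $W^{t-1}+c^t$.

Each addition is an *elementary step*. It replaces a function $V$ by $V'(\mathbf x)=V(\mathbf x)+h(x_r)$. Its *sign* is $\sigma=1$ if $h$ is nonincreasing, and $\sigma=-1$ otherwise. A taxi request is a single step of sign $1$. We call $\mathbf g$ *generic* if $V+\mathbf g$ and $V'+\mathbf g$ have unique minimizers in every step of the input.

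**Lemma 3.** *Let $\mathbf g$ be generic, and let $\mathbf x,\mathbf y$ be the minimizers before and after an elementary step at $r$ of sign $\sigma$. Then*

$$\mathbf y-\mathbf x=\sigma\sum_{i\ne r}|y_i-x_i|\,(\mathbf e_r-\mathbf e_i).\tag{4}$$

*For a taxi request, at most one unit moves.*

*Proof.* Let $\sigma=1$, and suppose that $y_i>x_i$ for some $i\ne r$. Take $j$ from Lemma 2 and put $\mathbf y'=\mathbf y-\mathbf e_i+\mathbf e_j$. Inequality (3) also holds for $V+\mathbf g$. Since $\mathbf x$ is its unique minimizer, $(V+\mathbf g)(\mathbf y')<(V+\mathbf g)(\mathbf y)$. Also $y'_r\ge y_r$, so $h(y'_r)\le h(y_r)$. This contradicts the choice of $\mathbf y$. Hence $y_i\le x_i$ for all $i\ne r$, which gives (4).

If $\sigma=-1$ and $y_j<x_j$ for some $j\ne r$, apply Lemma 2 with $\mathbf x$ and $\mathbf y$ interchanged to find $i$. Now $y'_r\le y_r$, and the same contradiction follows.

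For a taxi request with $y_r>\max\{x_r,1\}$, take $i=r$. Then $h(y'_r)=0$, again a contradiction. Thus $y_r\le x_r+1$. ∎

### 2.1 Relationship to Regularization

Suppose that $\mathbf g$ is random. For a distribution $\mathbf p$ on configurations, let $R(\mathbf p)$ be the infimum of $\mathbb E[\mathbf g\cdot\mathbf x]$ over all couplings of $\mathbf g$ with $\mathbf x\sim\mathbf p$. Couplings can be mixed, so $R$ is convex. Every coupling satisfies $\mathbb E[W(\mathbf x)+\mathbf g\cdot\mathbf x]\ge\mathbb E\min(W+\mathbf g)$, and the leader attains equality. The law of the leader therefore minimizes

$$R(\mathbf p)+\mathbf p\cdot W.$$

This is the regularized objective (4) of [1]. Their additional Lipschitz penalty is unnecessary here because the prices themselves are Lipschitz.

### 2.2 Bounding Costs using a Potential Function

Our potential is $\min(W^t+\mathbf g)$. Index the elementary steps of the whole input by $\nu$. The *gap* of step $\nu$ is

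$$\gamma_\nu(\mathbf g)=\min(V'+\mathbf g)-\min(V+\mathbf g).$$

It is a nonnegative, Lipschitz, piecewise linear function on $\mathbb R^n$.

**Lemma 4.** *There is a vector $\mathbf z$, depending only on the input, such that whenever $\|\mathbf g\|_{\rm Lip}\le1/2$, rule (2) satisfies*

$$\text{service cost}\ \le\ \sum_\nu\gamma_\nu(\mathbf g)\ \le\ \mathrm{OPT}+\mathbf g\cdot\mathbf z\ \le\ \tfrac32\,\mathrm{OPT}.$$

*Proof.* The gaps of round $t$ sum to $\min(W^{t-1}+c^t+\mathbf g)-\min(W^{t-1}+\mathbf g)$. The first minimum is attained at $\mathbf y^t$, so this difference is at least $c^t(\mathbf y^t)$.

Let $\bar{\mathbf x}^t=\mathbf x^0+\mathbf u^1+\dots+\mathbf u^t$, and let an optimal schedule end at $\mathbf x^*$. By Lemma 1 the gaps telescope:

$$\sum_\nu\gamma_\nu(\mathbf g)=\min(W^T+\mathbf g)-\mathbf g\cdot\bar{\mathbf x}^T\le\mathrm{OPT}+\mathbf g\cdot(\mathbf x^*-\bar{\mathbf x}^T).$$

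The vector $\mathbf z=\mathbf x^*-\bar{\mathbf x}^T$ is the sum of the optimal schedule's paid displacements. By (1), $\mathbf g\cdot\mathbf z\le\mathrm{OPT}/2$. ∎

The free rides cancel in this computation, which is why taxis cost us no more than servers.

Now let $\mathbf g$ be generic. Let $r_\nu$, $\sigma_\nu$ and $\mathbf v_\nu=\mathbf y-\mathbf x$ be the point, sign and displacement of step $\nu$. The minimizers are constant near $\mathbf g$, so $\nabla\gamma_\nu(\mathbf g)=\mathbf v_\nu$. By (4), the derivative in any direction $\mathbf f$ satisfies

$$\sigma_\nu\,\partial_{\mathbf f}\gamma_\nu(\mathbf g)=\sum_{i\ne r_\nu}|v_{\nu,i}|\,(f_{r_\nu}-f_i).\tag{5}$$

For a function $\kappa$ on pairs of points, define

$$\mathrm{Move}_\kappa(\mathbf g)=\sum_\nu\sum_{i\ne r_\nu}|v_{\nu,i}|\,\kappa(r_\nu,i).$$

By Lemma 1, (4) and the triangle inequality, the movement cost of rule (2) is at most $\mathrm{Move}_\delta(\mathbf g)$. So (5) bounds movement by derivatives of the gaps, while Lemma 4 bounds the gaps themselves. Integration by parts will connect the two.

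## 3 Work-Based Algorithms via Gaussian Prices

We first reduce the design of prices to an embedding problem. We then solve that problem for every finite metric, and finally treat metrics that are revealed online.

### 3.1 Smoothing and Achieving Stability

Consider maps $a,b$ from the points into a Euclidean space $\mathbb R^d$. We call $(a,b)$ a *$B$-pair* if the vectors $a(i)$ are affinely independent and, for all $i,j$,

$$\|a(i)-a(j)\|\le\delta(i,j),\qquad\|b(i)\|\le B.$$

Its *kernel* is $\kappa(r,i)=\langle b(r),a(r)-a(i)\rangle$.

**Definition 1.** *A $B$-pair is a* sharp embedding *if $\kappa(r,i)\ge\delta(r,i)$ for all $r,i$.*

Put $\lambda=\sqrt{6\ln n}$. For $\xi\in\mathbb R^d$, define prices and a cutoff by

$$(\mathbf g_\xi)_i=\frac{\langle\xi,a(i)\rangle}{4\lambda},\qquad\chi(\xi)=\min\big\{1,\ (2-4\|\mathbf g_\xi\|_{\rm Lip})_+\big\}.\tag{6}$$

**Lemma 5.** *Let $(a,b)$ be a $B$-pair with kernel $\kappa$ on a metric with at most $n$ points, and let $\xi$ be a standard Gaussian vector. Then $\mathbf g_\xi$ is almost surely generic, $\mathbb E\chi\ge1-1/n$, and*

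$$\mathbb E\big[\chi(\xi)\,\mathrm{Move}_\kappa(\mathbf g_\xi)\big]\le40B\ln n\cdot\mathrm{OPT}.$$

*Proof.* By affine independence, distinct configurations have distinct sums $\sum_i x_ia(i)$. Ties therefore occur only on finitely many hyperplanes.

Each $\langle\xi,a(i)-a(j)\rangle/\delta(i,j)$ is a centered Gaussian of variance at most $1$. It exceeds $\lambda$ with probability at most $e^{-\lambda^2/2}=n^{-3}$. If none of these variables exceeds $\lambda$, then $\chi=1$. This gives the bound on $\mathbb E\chi$.

Fix a step $\nu$, and write $\Gamma_\nu(\xi)=\gamma_\nu(\mathbf g_\xi)$ and $\beta=b(r_\nu)$. Moving $\xi$ in direction $\beta$ moves the prices in direction $f_i=\langle\beta,a(i)\rangle/(4\lambda)$. By (5), the contribution of step $\nu$ to $\mathrm{Move}_\kappa$ is exactly $4\lambda\sigma_\nu\,\partial_\beta\Gamma_\nu$.

The function $\Gamma_\nu$ is Lipschitz, and $\chi$ is bounded and $(1/\lambda)$-Lipschitz. Gaussian integration by parts gives

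$$\mathbb E[\chi\,\partial_\beta\Gamma_\nu]=\mathbb E\big[\Gamma_\nu\,(\chi\,\langle\beta,\xi\rangle-\partial_\beta\chi)\big].$$

Both $\chi$ and $\partial_\beta\chi$ vanish outside $S=\{\xi:\|\mathbf g_\xi\|_{\rm Lip}\le1/2\}$. Since $\Gamma_\nu\ge0$, the right side has absolute value at most $\mathbb E[\mathbf 1_S\,Y\,\Gamma_\nu]$, where

$$Y=\max_r|\langle b(r),\xi\rangle|+B/\lambda .$$

The variable $Y$ is the same for every step. We may therefore sum over the steps inside the expectation and apply Lemma 4 at each $\xi\in S$:

$$\mathbb E[\chi\,\mathrm{Move}_\kappa]\le4\lambda\,\mathbb E\Big[\mathbf 1_S\,Y\sum_\nu\Gamma_\nu\Big]\le6\lambda\,\mathbb E[Y]\cdot\mathrm{OPT}.$$

The usual bound on Gaussian maxima gives $\mathbb E\max_r|\langle b(r),\xi\rangle|\le B\sqrt{2\ln(2n)}\le2B\sqrt{\ln n}$. Hence $6\lambda\,\mathbb EY\le(12\sqrt6\,\ln n+6)B\le40B\ln n$. ∎

**Algorithm 1**

> 1. Input: a sharp embedding $(a,b)$ of $\delta$.
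> 2. Draw a standard Gaussian $\xi$ and accept it with probability $\chi(\xi)$. Repeat until one is accepted.
> 3. In round $t$, compute $\mathbf x^t\in\operatorname{argmin}(W^t+\mathbf g_\xi)$ and serve the task at $\mathbf y^t=\mathbf x^t-\mathbf u^t$.

Step 3 is one minimum-cost flow computation in the network of Lemma 2, which has $O(nt)$ nodes.

**Theorem 1.** *If $\delta$ has a sharp embedding with parameter $B$, then on every fleet task system over $\delta$, Algorithm 1 has expected service cost at most $\mathrm{OPT}$ and expected movement cost at most $80B\ln n\cdot\mathrm{OPT}$.*

*Proof.* The accepted prices are $1/2$-Lipschitz. Their law is symmetric about zero, so Lemma 4 bounds the expected service cost by $\mathrm{OPT}$. The movement cost is at most $\mathrm{Move}_\delta\le\mathrm{Move}_\kappa$. Its expectation is therefore at most $\mathbb E[\chi\,\mathrm{Move}_\kappa]/\mathbb E\chi$, and Lemma 5 applies with $\mathbb E\chi\ge1/2$. ∎

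### 3.2 The Resulting Algorithm for General Metrics

A sharp embedding satisfies $\delta(r,i)/B\le\|a(r)-a(i)\|\le\delta(r,i)$. The next theorem thus contains Bourgain's $O(\log n)$ bound on Euclidean distortion [27]. Its proof uses the least-element lists of Cohen [28].

**Theorem 2.** *Every $n$-point metric has a sharp embedding with $B\le70\log_2n$.*

*Proof.* Order the points as $z_1,\dots,z_n$. Let $D_j(i)$ be the distance from $i$ to $\{z_1,\dots,z_j\}$, and put

$$f_j=D_{j-1}-D_j\quad(2\le j\le n),\qquad\Lambda(i)=\{j:f_j(i)>0\}.$$

Each $f_j$ is nonnegative and $2$-Lipschitz, and $\sum_jf_j=D_1$.

*The lists are short.* Choose the order uniformly at random. Fix $i$, and rank the points by distance from $i$, breaking ties in a fixed way. If $j\in\Lambda(i)$, then $z_j$ ranks ahead of all its predecessors. These record events are independent and have probabilities $1/j$. Hence

$$\mathbb E\sum_i2^{|\Lambda(i)|}\le n\prod_{j=2}^n\Big(1+\frac1j\Big)=\frac{n(n+1)}2\le\frac34n^2.$$

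With probability at least $1/4$, every list has length at most $L=2\log_2n$. Fix such an order.

*The lists separate points.* We claim that for $r\ne i$,

$$\sum_{j\in\Lambda(r)\setminus\Lambda(i)}f_j(r)+\sum_{j\in\Lambda(i)\setminus\Lambda(r)}f_j(i)\ \ge\ \frac{\delta(r,i)}2.\tag{7}$$

Let $\rho=\delta(r,i)/2$. The open balls of radius $\rho$ around $r$ and $i$ are disjoint. The claim is symmetric, so assume that the order enters the ball around $r$ first. Let $z_m$ be the first point in the ball around $i$.

If $j\ge m$ and $j\in\Lambda(i)$, then $\delta(i,z_j)=D_j(i)<\rho$. Consequently $\delta(r,z_j)>\rho>D_{j-1}(r)$, and so $j\notin\Lambda(r)$. The second sum in (7) is therefore at least $\sum_{j\ge m}f_j(i)=D_{m-1}(i)\ge\rho$.

*The embedding.* Cut each $f_j$ into slices

$$f_{j,q}=\min\{f_j,2^{q+1}\}-\min\{f_j,2^q\},\qquad q\in\mathbb Z.$$

The slice $f_{j,q}$ takes values in $[0,2^q]$ and vanishes wherever $f_j$ does. For $j\in\Lambda(r)$, let $q=q(j,r)$ satisfy $2^{q+1}\le f_j(r)<2^{q+2}$. This slice attains its maximum at $r$, and its value there exceeds $f_j(r)/4$.

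Let $\tilde a(i)$ list the values at $i$ of $D_1$, of all the $f_j$, and of the finitely many distinct slices $f_{j,q(j,r)}$. The slices of $f_j$ are nondecreasing functions of $f_j$ that sum to $f_j$, so

$$\sum_q|f_{j,q}(r)-f_{j,q}(i)|=|f_j(r)-f_j(i)|\le2\delta(r,i).$$

Only the at most $2L$ indices in $\Lambda(r)\cup\Lambda(i)$ contribute to $\tilde a(r)-\tilde a(i)$, apart from the coordinate $D_1$. Thus

$$\|\tilde a(r)-\tilde a(i)\|^2\le(1+8L+8L)\,\delta(r,i)^2\le17L\,\delta(r,i)^2.$$

The vectors $\tilde a(i)$ are affinely independent, because $f_j$ vanishes at $z_1,\dots,z_{j-1}$ and is positive at $z_j$.

*The vertices are sharp.* For each $r$, define

$$\psi_r=4\sum_{j\in\Lambda(r)}f_{j,q(j,r)}-\sum_{j\notin\Lambda(r)}f_j\ =\sum_{j\in\Lambda(r)}\big(4f_{j,q(j,r)}+f_j\big)-D_1 .$$

In the first expression, every term, taken with its sign, is maximized at $r$. Passing from $r$ to $i$, a term with $j\in\Lambda(r)\setminus\Lambda(i)$ drops by at least $f_j(r)$. A term with $j\in\Lambda(i)\setminus\Lambda(r)$ drops by $f_j(i)$. By (7),

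$$\psi_r(r)-\psi_r(i)\ge\delta(r,i)/2.$$

The second expression shows that $\psi_r(i)=\langle\tilde b(r),\tilde a(i)\rangle$ for a vector with $\|\tilde b(r)\|^2\le17L+1\le18L$. Set $a=\tilde a/\sqrt{17L}$ and $b=2\sqrt{17L}\,\tilde b$. This is a sharp embedding with $B=2\sqrt{17\cdot18}\,L\le35L$. ∎

**Theorem 3.** *On every $n$-point metric given in advance there is a distribution of prices, depending only on the metric, for which rule (2) is strictly $O(\log^2n)$-competitive against an oblivious adversary for every fleet task system. This includes hard $k$-taxi and $k$-server for every $k$, and MTS. In the worst case over $k$ and over $n$-point metrics, the randomized competitive ratio of hard $k$-taxi is $\Theta(\log^2n)$.*

*Proof.* Theorems 1 and 2 give the upper bound. By [11], there are $n$-point metrics on which every randomized $(n-1)$-server algorithm has ratio $\Omega(\log^2n)$, and server requests are taxi requests. ∎

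Special metrics can have better embeddings. Take a weighted rooted tree with $n$ vertices and at most $H$ edges on each root path $P(i)$. Let $w_e$ be the edge lengths, and set

$$a(i)=\tfrac1{\sqrt2}\Big(w(P(i)),\ \big(w_e\mathbf 1[e\in P(i)]\big)_e\Big),\qquad b(r)=\sqrt2\,\Big(-1,\ \big(2\cdot\mathbf 1[e\in P(r)]\big)_e\Big).$$

This is a $\sqrt{8H+2}$-pair with $\kappa=\delta$. Theorem 1 then gives the ratio $O(\sqrt H\log n)$, which is $O(\log n)$ on weighted stars.

### 3.3 Extending to Unknown Metrics

Now let the metric space be arbitrary, possibly infinite. The algorithm sees only the distances among the initial positions and the points requested so far. We build the embedding online from balls of random radius, as in [29, 30].

**Theorem 4.** *On every metric space there is a randomized hard $k$-taxi algorithm whose expected cost on any fixed sequence of $T$ requests is $O(\log^3(k+T))\cdot\mathrm{OPT}$. It needs neither the metric nor $T$ in advance.*

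*Proof.* In every round the algorithm follows a leader for some $1/2$-Lipschitz prices on the points seen so far. Including further points, with the prices still $1/2$-Lipschitz, does not change the leaders. Indeed, visits to unrequested points can be shortcut, and a final move to such a point costs more than it gains in price.

*A bound for one round.* The vector $\mathbf x-\bar{\mathbf x}^t$ is the sum of the paid displacements of any schedule ending at $\mathbf x$. Hence $|\mathbf f\cdot(\mathbf x-\bar{\mathbf x}^t)|\le\|\mathbf f\|_{\rm Lip}W^t(\mathbf x)$ for all $\mathbf f$. A leader therefore satisfies

$$\tfrac12W^t(\mathbf x^t)\le W^t(\mathbf x^t)+\mathbf g\cdot(\mathbf x^t-\bar{\mathbf x}^t)\le\tfrac32\mathrm{OPT}_t .$$

Since $\mathbf y^t-\mathbf x^{t-1}=(\mathbf x^t-\bar{\mathbf x}^t)-(\mathbf x^{t-1}-\bar{\mathbf x}^{t-1})$, equation (1) gives

$$\mathrm{dist}(\mathbf x^{t-1},\mathbf y^t)\le6\,\mathrm{OPT}_t.\tag{8}$$

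This holds even if the prices change between rounds.

*Phases.* While $\mathrm{OPT}_t=0$, use zero prices, which cost nothing by (8). Afterwards, let $G$ be the least integer power of two with $G\ge\mathrm{OPT}_t$. Let $m$ be the least number of the form $2^{2^l}$, $l\in\mathbb Z_+$, with $m\ge k+2t$. A *phase* is a maximal run of rounds with the same $G$ and $m$. Phases depend only on the input.

Fix a phase. List the distinct points seen by its end as $z_1,z_2,\dots$, in order of appearance. There are at most $m$ of them.

*An online pair.* Put $\ell=\ln(30m)$. Let $\Theta$ consist of the scales $6G,\,3G,\,3G/2,\dots$, down to the first $\theta$ with $2\ell\theta\le G/m$. Then $K=|\Theta|=O(\log m)$. Let $E_1,E_2,\dots$ be independent exponential variables of mean $1$. For $\theta\in\Theta$, define

$$F_{\theta,j}(i)=\Big(\min\Big\{\theta,\ \ \theta E_j-\delta(i,z_j),\ \ \min_{l<j}\big(\delta(i,z_l)-\theta E_l\big)\Big\}\Big)_+ .$$

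These functions are $1$-Lipschitz. For each $\theta$ and $i$, at most one of them is nonzero.

Let $\tilde a(i)$ consist of the random variables $F_{\theta,j}(i)$, viewed as elements of $L_2$, together with the numbers $2^{-j}D_{j-1}(i)$ for $j\ge2$. Here $D_j$ is as in Theorem 2, and these last coordinates ensure affine independence. We have $\|\tilde a(r)-\tilde a(i)\|^2\le(2K+1)\delta(r,i)^2$. Coordinates with index $j$ vanish at points earlier than $z_j$, so each vector $\tilde a(i)$ is determined as soon as $i$ appears.

Let $A_{\theta,j}(r)$ be the event that $F_{\theta,j}(r)=\theta$ and $E_j\le\ell$. These events are disjoint as $j$ varies. Consider the first $j$ with $\theta E_j>\delta(r,z_j)-\theta$, which exists because $r$ is on the list. By memorylessness, $\theta E_j\ge\delta(r,z_j)+\theta$ with probability at least $e^{-2}$, and in that case $F_{\theta,j}(r)=\theta$. Therefore

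$$\sum_j\Pr[A_{\theta,j}(r)]\ge e^{-2}-me^{-\ell}\ge\tfrac1{10}.$$

Let $\tilde b(r)$ have the indicator of $A_{\theta,j}(r)$ in coordinate $(\theta,j)$, and zeros in the remaining coordinates. Then $\|\tilde b(r)\|^2\le K$. On $A_{\theta,j}(r)$, the function $F_{\theta,j}$ is maximal at $r$ and vanishes at distance $2\ell\theta$ or more from $r$. Hence

$$\langle\tilde b(r),\tilde a(r)-\tilde a(i)\rangle\ \ge\sum_{\theta\in\Theta:\ 2\ell\theta\le\delta(r,i)}\frac\theta{10}.$$

If $G/m\le\delta(r,i)\le6G$, the largest term is at least $\delta(r,i)/(40\ell)$. Set $a=\tilde a/\sqrt{2K+1}$ and $b=40\ell\sqrt{2K+1}\,\tilde b$. In the finite-dimensional span of these vectors we obtain a $B$-pair with $B=O(\log^2m)$. Its kernel is nonnegative, and

$$\delta(r,i)\le\kappa(r,i)+G/m\qquad\text{whenever }\delta(r,i)\le6G.\tag{9}$$

*The cost of a phase.* Use fresh Gaussian prices (6), with $m$ in place of $n$ and with no rejection step. They can be sampled one point at a time, since the covariances among the points seen are known. In any round in which they fail to be $1/2$-Lipschitz on those points, use zero prices instead.

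Let $\chi$ be the cutoff for all the points $z_j$. It is used only in the analysis. If $\chi>0$, the algorithm uses $\mathbf g_\xi$ throughout the phase. By Lemma 3, each round after the first then moves at most one taxi. By (8) and (9), the phase costs at most $6G+\mathrm{Move}_\kappa(\mathbf g_\xi)+G$, where $\mathrm{Move}_\kappa$ refers to the input up to the end of the phase. In every case, (8) bounds the cost of the phase by $6Gm$.

Weight these two bounds by $\chi$ and $1-\chi$. By Lemma 5, the expected cost of the phase is at most

$$7G+40B\ln m\cdot G+6G=O(G\log^3m).$$

The quantity $G\log^3m$ at least doubles from one phase to the next. In the last phase, $G<2\,\mathrm{OPT}$ and $m\le(k+2T)^2$. Summing over the phases completes the proof. ∎

## 4 Conclusions and Open Problems

Adding random prices to the work function gives the optimal dependence on $n$ for $k$-taxi, and it handles $k$-server and MTS in the same way. One logarithm in the ratio comes from the embedding, and the other from two Gaussian maxima. The number of configurations plays no role.

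Three questions remain. First, can the third logarithm in Theorem 4 be removed? Second, is there a work-based $k$-server algorithm with ratio polylogarithmic in $k$ alone? Our prices are spread over the whole space, and such an algorithm would presumably adapt them to the work function. Third, our flow network grows with $t$. Can the ratio of Theorem 3 be achieved in polynomial time per request, independent of the number of earlier requests?
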